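# Sharp Source Regularity for Gibbs Posteriors in Bayesian Full Waveform Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunlop and Yang apply their theory of Gibbs posteriors to full waveform inversion through an assumed estimate: an $H^1$ source wavelet produces seismograms that are bounded uniformly over all wave speeds between two constants. We determine the regularity that this estimate requires. The setting is the acoustic equation in dimension $d=2$ or $3$, with a point source, a point receiver, and a record longer than the slowest direct travel time. The uniform bound holds for all $H^s$ wavelets if and only if $s>d-1$, however narrow the range of speeds. At $s=d-1$ the values of every seismogram have sub-Gaussian tails, but a Baire-generic pair of continuous medium and wavelet gives an unbounded seismogram. A positive, continuous, nondecreasing normalization $\sigma$ then defines the Wasserstein loss for all media and wavelets exactly when $\log\sigma(z)=O(z^2)$ as $z\to+\infty$. For $s<d-1$ the generic seismogram is not a function. For $s\ge d-1$ we also find the weakest Sobolev norms of the data in which the $L^2$ and $\dot H^{-1}$ posteriors are Lipschitz for all priors. The lower bounds come from two resonant cavities joined by a waveguide, whose limiting response we compute exactly.

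## 1 Introduction

Full waveform inversion (FWI) estimates the wave speed in the subsurface by comparing recorded and simulated seismograms. In its Bayesian form, the comparison is averaged over a prior on a function space. The simulated seismograms must therefore be controlled for a whole class of media, including those that vary on the scale of a wavelength. This matters especially for the Wasserstein loss, which first passes each value of the seismogram through a positive function $\sigma$, such as an exponential or a softplus [5].

Dunlop and Yang [4] study existence and stability of the posteriors for four losses, assuming that the forward map is locally bounded in $L^\infty$. To apply this to FWI, they take point sources with a wavelet $w\in H^1$. They then assume that the seismograms are bounded by a constant depending only on $\|w\|_{H^1}$ and the extreme wave speeds [4, §4.3]. Bounded seismograms are also the starting point of the recent Sinkhorn–Gibbs framework [7]. The energy theory for bounded measurable coefficients [1] does not provide such a pointwise bound.

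The closest earlier results concern stationary waves. For rough coefficients, an $L^2$-normalized mode of frequency $\lambda$ can reach the height $\lambda^{d/2}$. See Davies [3], Koch, Smith and Tataru [9], and the related concentrating waves of Castro and Zuazua [2]. Those waves are trapped near one point. A seismogram measures what travels between two distinct points in finite time, and trapping obstructs this. A lower bound needs a medium that stores energy within a few wavelengths of the source, releases it, and concentrates it again at the receiver. To our knowledge, the sharp point-to-point estimates have not been determined before.

This paper makes three contributions, all for $d\in\{2,3\}$ and under Assumptions 2.1 below.

First, we construct such a medium arbitrarily close to any continuous one (Theorem 3.1). It responds to a unit wavelet of frequency $\lambda$ with amplitude of order $\lambda^{d-1}$. A constant medium gives $\lambda^{(d-3)/2}$.

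Second, we prove matching upper and lower bounds for seismograms (Theorems 4.3 and 4.4). Exactly $d-1$ derivatives are lost, and boundedness requires $s>d-1$. The estimate assumed in [4] thus fails in three dimensions, and in two dimensions it fails exactly at the endpoint. It also fails as an essential bound under Matérn and level set priors (Theorem 4.5).

Third, we determine for which $s$ and $\sigma$ the Wasserstein potential is defined on all media (Theorem 4.6). We also find the optimal stability norms for the two quadratic losses (Theorem 4.7). In the case $d=2$, $s=1$ of [4], the $L^2$ norm for the least-squares posterior cannot be weakened in the Sobolev scale. For the $\dot H^{-1}$ posterior, the order of the norm can be lowered from $-1$ to $-2$ and no further.

Section 2 fixes the model, and Section 3 constructs the resonant medium. Section 4 proves the sharp bounds and applies them to the posteriors. Section 5 concludes.

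## 2 Background

### 2.1 The Forward Model

Let $\Omega=\mathbb R^{d-1}\times(0,\infty)$. As in [4], the wavefield solves
$$
m\,\partial_t^2v-\Delta v=w(t)\,\delta_{x_0}\quad\text{in }\Omega,\qquad \partial_nv=0\quad\text{on }\partial\Omega,\qquad v=0\quad\text{for }t<0, \tag{2.1}
$$
where $m$ is the inverse square of the wave speed. The field is recorded at $x_1$ during $T=(0,t_*)$.

**Assumptions 2.1.** The following hold throughout.

1. $d\in\{2,3\}$ and $0<m_-<m_+$.
2. The points $x_0\ne x_1$ lie in the interior of a compact box $Q\subset\overline\Omega$.
3. With $\ell=|x_1-x_0|$, we have $t_*>\ell\sqrt{m_+}$.

Fix $m_\circ\in[m_-,m_+]$. Let $\mathcal M$ be the set of measurable $m:\Omega\to[m_-,m_+]$ that equal $m_\circ$ outside $Q$. We give it the weak-$*$ topology, which is compact and metrizable. Let $\mathcal C\subset\mathcal M$ consist of the media that are continuous on $Q$, with the uniform metric. For $s\ge0$, let $H^s_T$ be the closure of $C_c^\infty(T;\mathbb R)$ in $H^s(\mathbb R)$. The space $H^\rho(T)$ consists of the restrictions to $T$ of elements of $H^\rho(\mathbb R)$.

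A property is *generic* if it holds on a countable intersection of dense open sets. Both $\mathcal C$ and $H^s_T$ are complete and separable. By the Kuratowski–Ulam theorem [8, Theorem 8.41], a property that is generic in $\mathcal C\times H^s_T$ holds, for generic $w$, at generic $m$.

Let $H^2_N$ be the domain of the Neumann Laplacian. Even reflection and the Fourier transform give, for $d\le3$,
$$
\|\phi\|_\infty\le CR^{d/2-2}\big(\|\Delta\phi\|_2+R^2\|\phi\|_2\big),\qquad \phi\in H^2_N,\ R>0. \tag{2.2}
$$
The operator $L=-m^{-1}\Delta$ with domain $H^2_N$ is self-adjoint and nonnegative in $L^2(m\,dx)$. Hence for $\operatorname{Im}\omega>0$ and $j=0,1$ there is a unique $G^j_{m,\omega}\in L^2(\Omega)$ with
$$
\int_\Omega G^j_{m,\omega}\,(-\Delta-\omega^2m)\phi\,dx=\phi(x_j)\qquad\text{for all }\phi\in H^2_N. \tag{2.3}
$$
Away from $x_j$ this function is locally in $H^2$, and so is continuous. The *transfer function* is $K_m(\omega)=G^0_{m,\omega}(x_1)$.

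Write $\hat w(\omega)=\int w(t)e^{i\omega t}dt$. Transforming (2.1) in time expresses the seismogram $S_mw=v(x_1,\cdot)$ as
$$
S_mw(t)=\frac1{2\pi}\int_{\operatorname{Im}\omega=1}e^{-i\omega t}K_m(\omega)\hat w(\omega)\,d\omega . \tag{2.4}
$$
For rough $w$, this is understood in the sense of distributions. It is real because $K_m(-\bar\omega)=\overline{K_m(\omega)}$.

### 2.2 Potentials, Priors and Gibbs Posteriors

Let $\mathcal Y$ be the space of bounded functions on $T$ with mean zero. When $S_mw\in L^1(T)$, the forward map $\mathcal G(m)$ is $S_mw$ minus its mean over $T$. Throughout, $\sigma:\mathbb R\to(0,\infty)$ is continuous and nondecreasing, and $P_\sigma y=\sigma(y)/\int_T\sigma(y)$. For $y\in\mathcal Y$, the potentials of [4] are
$$
\Phi_{L^2}=\tfrac12\|\mathcal G(m)-y\|_{L^2}^2,\qquad \Phi_{\dot H^{-1}}=\tfrac12\|\mathcal G(m)-y\|_{\dot H^{-1}}^2,
$$
$$
\Phi_M=\frac12\Big\|\frac{P_\sigma\mathcal G(m)-P_\sigma y}{P_\sigma y}\Big\|_{L^2}^2,\qquad \Phi_{W_2}=\tfrac12W_2\big(P_\sigma\mathcal G(m),P_\sigma y\big)^2 .
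$$
A prior is a Borel probability measure $\pi_0$ on $\mathcal M$. The posterior $\pi^y_\Phi$ is the normalization of $e^{-\Phi}\pi_0$. The Hellinger distance $d_{\rm H}$ is the $L^2$ distance between square roots of densities.

We say that $\pi_0$ has *full support* if it charges every nonempty open subset of $\mathcal M$. Two priors from [4] have this property. Both start from a Gaussian field $u$ with full support in $C(Q)$, such as a Matérn field.

- The first sets $m=F\circ u$ on $Q$, for a homeomorphism $F:\mathbb R\to(m_-,m_+)$. The map $u\mapsto m$ is continuous and has dense range.
- The second is the level set prior $m=m_+1_{u>0}+m_-1_{u\le0}$. This map is continuous at every nonzero polynomial $u$. The images of such polynomials approximate all two-valued media in measure, and two-valued media are weak-$*$ dense.

## 3 A Resonant Medium

Let $B(r)$ be the set of points within distance $r$ of the segment $[x_0,x_1]$.

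**Theorem 3.1 (Limiting response).** *Let $m_*\in\mathcal C$ and $\delta>0$. There exist $\tau\in(\ell\sqrt{m_-},\ell\sqrt{m_+})$, constants $c_*,\gamma_0,\gamma_1>0$, an unbounded set $\Lambda\subset(1,\infty)$, and smooth functions $M_\lambda$, $\lambda\in\Lambda$, with the following properties.*

*(i) On $B(2\lambda^{-1/2})\subset Q$ we have $m_-\le M_\lambda\le m_+$ and $|M_\lambda-m_*|\le\delta$.*

*(ii) Let $m_\lambda\in\mathcal M$ be any media that agree with $M_\lambda$ on $B(\lambda^{-1/2})$. For $\operatorname{Im}z>0$, as $\lambda\to\infty$ in $\Lambda$,*
$$
\lambda^{1-d}K_{m_\lambda}(\lambda+z)\longrightarrow
\frac{-ic_*\,e^{iz\tau}}{(z+i\gamma_0)(z+i\gamma_1)-e^{2iz\tau}(z-i\gamma_0)(z-i\gamma_1)} . \tag{3.1}
$$

The medium is a waveguide along the segment, with a cavity at each end. Each cavity is separated from the guide by an oscillating mirror whose length is of order $\log\lambda$ wavelengths. With this length, the cavity leaks at a rate $\gamma_j$ of order one.

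The ingredients are classical. The guide is a Pöschl–Teller well [10]. The mirrors are obtained by prescribing a solution and solving for the coefficient, as in [2, 12]. The form of (3.1) is the one suggested by coupled-mode theory in optics [6]. We derive it from (2.3), with arbitrary surroundings.

### 3.1 The Waveguide and the Cavities

Write $x=x_0+Xe+x'$, where $e=(x_1-x_0)/\ell$ and $x'\in e^\perp\cong\mathbb R^{d-1}$. We use the scaled coordinates $(r,\zeta)=(\lambda X,\lambda x')$ and put $\varepsilon=1/\lambda$. The source is at $r_0=0$ and the receiver at $r_1=\lambda\ell$.

Choose a smooth $k:\mathbb R\to(\sqrt{m_-},\sqrt{m_+})$ with $|k(X)^2-m_*(x_0+Xe)|<\delta/2$ on $[0,\ell]$. Take it equal to a constant $k_0$ near $(-\infty,0]$ and to a constant $k_1$ near $[\ell,\infty)$. Put $k_\lambda(r)=k(\varepsilon r)$. Let $a,b>0$ be small constants, fixed below, and set
$$
A=(d-1)a^2,\qquad \Sigma(X)=\int_0^X\Big(k+\frac A{3k}\Big),\qquad \tau=\Sigma(\ell).
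$$

For the transverse profile, let
$$
\psi(\zeta)=\prod_i\operatorname{sech}(a\zeta_i),\qquad V(\zeta)=2a^2\sum_i\operatorname{sech}^2(a\zeta_i).
$$
For every complex $\nu$, differentiation gives
$$
-\Delta_\zeta\psi^\nu=\big(\tfrac12\nu(\nu+1)V-\nu^2A\big)\psi^\nu . \tag{3.2}
$$

For the longitudinal profile, fix a smooth $\Theta$ with $0\le\Theta'\le1$, $\Theta(x)=x$ for $x\le-1$, and $\Theta(x)=0$ for $x\ge1$. With $\langle r\rangle=\sqrt{1+r^2}$, put
$$
\eta_*(r)=b\langle r\rangle-\tfrac12\log\lambda,\qquad \varrho=b^{-1}\big(1+\tfrac12\log\lambda\big).
$$
Define $\eta=\eta_*$ on $(-\infty,0]$ and $\eta=\Theta(\eta_*)$ on $[0,r_1/2]$, and extend by $\eta(r)=\eta(r_1-r)$. For large $\lambda$:

- $\eta$ is smooth and $|\eta'|+|\eta''|\le Cb$;
- $\eta=0$ on $[\varrho,r_1-\varrho]$;
- $|\eta-\eta_*|\le C$ on $(-\infty,\varrho]$;
- $k_\lambda$ is constant on $(-\infty,\varrho+1]$ and on $[r_1-\varrho-1,\infty)$.

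Let $\theta$ solve $\theta'=k_\lambda-\eta'\sin2\theta$ with $\theta(0)=0$. Set $q=\eta'\cos2\theta$ and
$$
Y=k_\lambda^{-1/2}e^{-\eta}\cos\theta,\qquad \tilde Y=k_\lambda^{-1/2}e^{\eta}\sin\theta,
$$
$$
p=k_\lambda^2-k_\lambda^{1/2}(k_\lambda^{-1/2})''-2k_\lambda\eta'\sin2\theta+q'-q^2 .
$$
Then
$$
Y''+pY=0,\qquad \tilde Y''+p\tilde Y=0,\qquad Y\tilde Y'-Y'\tilde Y=1. \tag{3.3}
$$
Indeed, the Wronskian equals $(\theta'+\eta'\sin2\theta)/k_\lambda$. On $[\varrho,r_1-\varrho]$, the equations follow by differentiating $k_\lambda^{-1/2}e^{i\theta}$ twice. Where $k_\lambda$ is constant, both pairs
$$
(f,g)=(Y,\,-k_\lambda^{-1/2}e^{-\eta}\sin\theta)\quad\text{and}\quad(f,g)=(\tilde Y,\,k_\lambda^{-1/2}e^{\eta}\cos\theta)
$$
solve the system $f'=-qf+k_\lambda g$, $g'=(2\eta'\sin2\theta-k_\lambda)f+qg$. Eliminating $g$ gives $f''+pf=0$.

We now define
$$
M_\lambda=p(r)-A+V(\zeta).
$$
Since $|M_\lambda-k(X)^2|\le A+Cb+C\varepsilon^2$, we can fix $a$ and $b$ so that Theorem 3.1(i) holds for large $\lambda$. We also take them small enough that $\tau<\ell\sqrt{m_+}$ and that $p$ and $\theta'$ are bounded below by positive constants.

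The phase $\theta(r_1)$ is continuous in $\lambda$ and tends to infinity. Let $\Lambda$ be the set of sufficiently large $\lambda$ with $\theta(r_1)\in2\pi\mathbb Z$.

To describe the cavities, let $\theta_j'=k_j-b\langle r\rangle'\sin2\theta_j$ with $\theta_j(0)=0$, and set
$$
\varphi_j=k_j^{-1/2}e^{-b\langle r\rangle}\cos\theta_j,\qquad \tilde\varphi_j=k_j^{-1/2}e^{b\langle r\rangle}\sin\theta_j .
$$
Define $p_j$ by the formula for $p$, with $(k_j,b\langle r\rangle,\theta_j)$ in place of $(k_\lambda,\eta,\theta)$. For $r$ in any bounded set and large $\lambda\in\Lambda$,
$$
p(r_j+r)=p_j(r),\qquad \varepsilon^{1/2}Y(r_j+r)=\varphi_j(r),\qquad \varepsilon^{-1/2}\tilde Y(r_j+r)=\tilde\varphi_j(r). \tag{3.4}
$$

**Lemma 3.2.** *The kernel of $\mathcal H_j=-\Delta-(p_j(r)-A+V(\zeta))$ in $L^2(\mathbb R^d)$ is spanned by $\varphi_j\psi$.*

*Proof.* The operator is a sum of self-adjoint operators acting in separate variables. The spectral measure of a product vector is the convolution of the spectral measures of its factors. It has no atoms if one factor has none. Splitting each factor space into its pure point and continuous parts, we see that the kernel is spanned by products of eigenfunctions whose eigenvalues sum to zero.

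Each transverse operator is $D^*D$ with $D=\partial+a\tanh(a\,\cdot)$. Since $DD^*=-\partial^2+a^2$ has no eigenvalues, the only eigenvalue of $D^*D$ is $0$, with eigenfunction $\operatorname{sech}(a\,\cdot)$. The longitudinal factor must therefore be an $L^2$ solution of $f''+p_jf=0$. Such solutions lie in $H^2$, so any two have Wronskian zero. They are multiples of $\varphi_j$. ∎

### 3.2 The Limiting Response

*Proof of Theorem 3.1(ii).* Fix $z$. Constants may now depend on $z$, $a$ and $b$. In the scaled coordinates, put
$$
\mathcal H=-\Delta-(1+\varepsilon z)^2m_\lambda,\qquad U=\lambda^{1-d}G^0_{m_\lambda,\lambda+z}.
$$
We seek the limit of $U(r_1,0)$. Equation (2.3) becomes
$$
\int U\,\mathcal H\phi\;dr\,d\zeta=\varepsilon\,\phi(0). \tag{3.5}
$$

*Step 1: limits in the cavities.* For large $\lambda$ we have $\operatorname{Im}(1+\varepsilon z)^2\ge\varepsilon\operatorname{Im}z$. Taking the imaginary part of $\int\bar\phi\,\mathcal H\phi$ gives $\|\phi\|_2\le C\varepsilon^{-1}\|\mathcal H\phi\|_2$. The same bound follows for $\|\Delta\phi\|_2$, and then for $|\phi(0)|$ by (2.2). Since $\mathcal H$ maps onto $L^2$, (3.5) yields $\|U\|_2\le C$.

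Extend $U$ by zero. Pass to a subsequence along which both translates $U(r_j+\cdot,\cdot)$ converge weakly in $L^2(\mathbb R^d)$. By (3.4) and (3.5), the limits lie in $\ker\mathcal H_j$. By Lemma 3.2 they equal $\alpha_j\varphi_j\psi$ for some $\alpha_j\in\mathbb C$.

Near the receiver $|\Delta U|\le C|U|$, so the translates are bounded in $H^2$ on the unit ball. Hence
$$
U(r_1,0)\to\alpha_1\varphi_1(0). \tag{3.6}
$$

*Step 2: two test functions.* Let $\nu$ be the root near $1$ of $\nu(\nu+1)=2(1+\varepsilon z)^2$. Then $\nu^2=1+\frac83\varepsilon z+O(\varepsilon^2)$. By (3.2), wherever $m_\lambda=M_\lambda$,
$$
\mathcal H\big(g(r)\psi^\nu\big)=\Big(-g''-\big[p+2\varepsilon z(p+A/3)+O(\varepsilon^2)\big]g\Big)\psi^\nu .
$$
Fix a smooth $\kappa_0$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. Put $\kappa_1(r)=\kappa_0(-r)$ and $\kappa(r)=\kappa_0(r)\kappa_1(r-r_1)$. Define
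$$
Z_\pm=\varepsilon^{1/2}(Y\pm i\kappa\tilde Y),\qquad E_\pm=e^{\pm iz\Sigma(\varepsilon r)},\qquad \phi_\pm=Z_\pm E_\pm\psi^\nu .
$$
Note that $\phi_\pm(0)=\varphi_0(0)$. By (3.3), in the scaled tube we have $\varepsilon^{-1}\mathcal H\phi_\pm=R_\pm E_\pm\psi^\nu$, where
$$
R_\pm=\mp i\varepsilon^{-1/2}(\kappa''\tilde Y+2\kappa'\tilde Y')\mp2iz\Sigma'(\varepsilon r)Z_\pm'-2z(p+A/3)Z_\pm+O(\varepsilon)Z_\pm .
$$
In this tube $E_\pm$ is bounded and $|\psi^\nu|\le\psi^{1/2}$.

On $[\varrho,r_1-\varrho]$ we have
$$
Z_\pm=\varepsilon^{1/2}k_\lambda^{-1/2}e^{\pm i\theta},\qquad Z_\pm'=(\pm ik_\lambda+O(\varepsilon))Z_\pm,\qquad p=k_\lambda^2+O(\varepsilon^2).
$$
Since $k\Sigma'=k^2+A/3$, the leading terms cancel and $R_\pm=O(\varepsilon^{3/2})$. This part of the residual has $L^2$ norm $O(\varepsilon)$.

On $(-\infty,\varrho]$ we have
$$
|Z_\pm|+|Z_\pm'|\le Ce^{-b|r|}+C\varepsilon e^{b|r|}1_{r\ge-1}\le Ce^{-b|r|},
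$$
because $\varepsilon e^{2b\varrho}\le C$. The same bound, centered at $r_1$, holds on $[r_1-\varrho,\infty)$. By (3.4) and dominated convergence, these two parts of the residual converge in $L^2$, after translation by $r_j$, to $e^{\pm ijz\tau}f_j^\pm\psi$, where
$$
f_j^\pm=\mp i(\kappa_j''\tilde\varphi_j+2\kappa_j'\tilde\varphi_j')\mp2iz\Sigma'(j\ell)\varphi_j'-2z(p_j+A/3)\varphi_j .
$$

Finally, multiply $\phi_\pm$ by a smooth cutoff with bounded derivatives. Take it supported within scaled distance $\lambda^{1/2}$ of the segment and equal to $1$ within half that distance. Where it varies, $\phi_\pm$ and $\nabla\phi_\pm$ are $O(e^{-c\sqrt\lambda})$. The cutoff therefore changes none of these limits, and the resulting functions are admissible in (3.5).

*Step 3: two linear equations.* Define $\gamma_j>0$ by $\gamma_j^{-1}=2\int(p_j+A/3)\varphi_j^2$. Integration by parts and the Wronskian give
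$$
\int(\kappa_j''\tilde\varphi_j+2\kappa_j'\tilde\varphi_j')\varphi_j=\int\kappa_j'(\varphi_j\tilde\varphi_j'-\varphi_j'\tilde\varphi_j)=(-1)^j .
$$
Also $\int\varphi_j'\varphi_j=0$. Therefore $\int f_j^\pm\varphi_j=\mp i(-1)^j-z/\gamma_j$. Dividing (3.5) by $\varepsilon$ and passing to the limit, we obtain
$$
\frac{\alpha_0}{\gamma_0}(z\pm i\gamma_0)+\frac{\alpha_1}{\gamma_1}e^{\pm iz\tau}(z\mp i\gamma_1)=-\frac{\varphi_0(0)}{\|\psi\|_2^2}.
$$
This system is nonsingular, because $|z-i\gamma_j|<|z+i\gamma_j|$ and $|e^{iz\tau}|<1$. Solving for $\alpha_1$ and using (3.6) gives (3.1), with
$$
c_*=2\gamma_0\gamma_1\varphi_0(0)\varphi_1(0)/\|\psi\|_2^2>0 .
$$
The limit is independent of the subsequence, which completes the proof. ∎

## 4 Sharp Bounds for Seismograms and Gibbs Posteriors

### 4.1 Supporting Lemmas

The first lemma gives a pointwise bound and an $L^2$ bound for $K_m$ with the same exponent. It follows that $K_m$ can be of its largest possible order only on a set of bounded measure in each octave.

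**Lemma 4.1.** *Uniformly in $m\in\mathcal M$, $\xi\in\mathbb R$ and $R\ge1$,*
$$
|K_m(\xi+i)|\le C\langle\xi\rangle^{d-1},\qquad \Big(\int_{-R}^R|K_m(\xi+i)|^2d\xi\Big)^{1/2}\le CR^{d-1}. \tag{4.1}
$$
*Moreover, $(m,w)\mapsto S_mw$ is continuous from $\mathcal M\times H^s_T$ to $H^{s-d+1}(T)$.*

*Proof.* Let $g_j=G^j_{m,iR}$. Then $\phi(x_j)=\int g_j\,(L+R^2)\phi\;m\,dx$, so (2.2) gives $\|g_j\|_2\le CR^{d/2-2}$. Near $x_1$ we have $\Delta g_0=R^2mg_0$. The interior $H^2$ estimate on a ball of radius $c/R$ gives
$$
|g_0(x_1)|\le CR^{d/2}\|g_0\|_2\le CR^{d-2}.
$$
By (2.3), $G^0_{m,\omega}=g_0+(\omega^2+R^2)(L-\omega^2)^{-1}g_0$. Evaluating at $x_1$, we find
$$
K_m(\omega)=g_0(x_1)+(\omega^2+R^2)\int_{[0,\infty)}\frac{\beta^2+R^2}{\beta^2-\omega^2}\,\mu(d\beta).
$$
Here $\mu$ is the spectral measure of $\sqrt L$ for the pair $(g_0,g_1)$. Its total variation is at most $CR^{d-4}$.

Let $\operatorname{Im}\omega=1$, $\operatorname{Re}\omega\ge0$ and $R\le|\omega|\le2R$. Since $|\beta+\omega|\ge\max(\beta,R)$, the integrand has modulus at most $2+4R/|\beta-\omega|$. Thus
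$$
|K_m(\omega)|\le CR^{d-2}+CR^3\int\frac{|\mu|(d\beta)}{|\beta-\omega|}.
$$
On the line $\operatorname{Im}\omega=1$, the function $|\beta-\omega|^{-1}$ is at most $1$ and has $L^2$ norm $\sqrt\pi$. Minkowski's inequality, symmetry and summation over octaves give (4.1).

For continuity, fix $\omega$ and $m$. For $m'\in\mathcal M$,
$$
G^0_{m',\omega}-G^0_{m,\omega}=\omega^2(-\Delta-\omega^2m)^{-1}\big[(m'-m)G^0_{m',\omega}\big].
$$
This is bounded in $H^2$ uniformly in $m'$, so the functions $G^0_{m',\omega}$ form a precompact set in $L^2(Q)$. Evaluation at $x_1$ gives
$$
K_{m'}(\omega)-K_m(\omega)=\omega^2\int_Q(m'-m)\,G^0_{m',\omega}G^1_{m,\omega}\,dx .
$$
A bounded weak-$*$ convergent sequence converges uniformly on precompact subsets of $L^1(Q)$. Hence $K_m(\omega)$ is continuous in $m$. The last assertion follows from (2.4), (4.1) and dominated convergence. ∎

The next lemma places any finite number of resonances in one medium, with no loss in their strength. Let
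$$
J_*=\big[\ell\sqrt{m_-},\,(\ell\sqrt{m_+}+2t_*)/3\big]\subset T .
$$

**Lemma 4.2.** *Let $m_*\in\mathcal C$ and $\delta>0$. There exist $\chi\in C_c^\infty(T)$, a compact interval $J\subset J_*$ of positive length, and a continuous function $h\ge h_0>0$ on $J$, with the following property. Put $w_\lambda=\lambda^{1-d}\chi(t)\cos\lambda t$. For every $N$ and $\lambda_0\ge1$ there are $m\in\mathcal C$ with $\|m-m_*\|_\infty\le\delta$ and frequencies $\lambda_n\ge12\lambda_{n-1}$ such that*
$$
\sup_{t\in J}\big|S_mw_{\lambda_n}(t)-h(t)\sin\lambda_nt\big|<h_0/4,\qquad n=1,\dots,N. \tag{4.2}
$$

*Proof.* Apply Theorem 3.1. On $\operatorname{Im}z\ge1$, the limit in (3.1) equals
$$
\frac{-ic_*e^{iz\tau}}{(z+i\gamma_0)(z+i\gamma_1)}+e^{3iz\tau}O(|z|^{-2}),
$$
with a holomorphic remainder. Shifting the contour upward shows that the remainder contributes nothing to the inverse transform for $t<3\tau$. For these $t$ the inverse transform is $if(t)$, where
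$$
f(t)=c_*\int_0^{(t-\tau)_+}e^{-\gamma_0t'}e^{-\gamma_1(t-\tau-t')}\,dt' .
$$
Let $t_1=(\min(3\tau,t_*)-\tau)/3$ and $J=[\tau+t_1,\tau+2t_1]$. Choose a nonzero $\chi\ge0$ in $C_c^\infty(0,t_1)$. Then $h=f*\chi$ is positive on $J$.

Insert $\chi e^{-i\lambda t}$ into (2.4) and write $\omega=\lambda+z$. By (4.1), $\lambda^{1-d}|K_m(\lambda+z)|\le C(1+|z|)^{d-1}$, so dominated convergence applies. Taking real parts, we obtain for any media $m_\lambda$ as in Theorem 3.1(ii)
$$
\sup_J|S_{m_\lambda}w_\lambda-h\sin\lambda t|\to0 . \tag{4.3}
$$

We now argue by induction on $N$, starting from $m=m_*$. Suppose $m$ satisfies (4.2) for the frequencies chosen so far. Let $\Gamma_\lambda$ be a continuous function with values in $[0,1]$, equal to $1$ on $B(\lambda^{-1/2})$ and supported in $B(2\lambda^{-1/2})$. Put
$$
m_\lambda=(1-\Gamma_\lambda)m+\Gamma_\lambda M_\lambda .
$$
This medium lies in $\mathcal C$ and within $\delta$ of $m_*$. It tends to $m$ in $\mathcal M$, since the volume of the tube tends to zero. By Lemma 4.1, the seismograms of the earlier smooth wavelets converge uniformly, so their strict inequalities persist. By (4.3), the inequality also holds for the new frequency $\lambda$ once it is large enough. ∎

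### 4.2 Upper Bounds and Their Sharpness

**Theorem 4.3 (Upper bounds).** *The following hold for $w\in H^s_T$, with constants independent of $w$ and of $m\in\mathcal M$.*

*(i) For $s\ge0$, $\;\|S_mw\|_{H^{s-d+1}(T)}\le C\|w\|_{H^s}$.*

*(ii) For $s>d-1$, $\;\|S_mw\|_{L^\infty(T)}\le C\|w\|_{H^s}$.*

*(iii) For $s=d-1$, $w\ne0$ and $z>0$,*
$$
\big|\{t\in T:|S_mw(t)|>z\}\big|\le C\exp\big(-cz^2/\|w\|_{H^{d-1}}^2\big).
$$

*Proof.* Part (i) follows from (2.4) and the first bound in (4.1).

Let $I_0=[0,2)$ and $I_n=[2^n,2^{n+1})$ for $n\ge1$. Write $f=e^{-t}S_mw=\sum_nf_n$, where
$$
f_n(t)=\frac1\pi\operatorname{Re}\int_{I_n}e^{-i\xi t}(K_m\hat w)(\xi+i)\,d\xi,\qquad c_n=\frac1\pi\int_{I_n}|K_m\hat w|(\xi+i)\,d\xi .
$$
The Cauchy–Schwarz inequality and the second bound in (4.1) give
$$
\sum_n4^{n(s-d+1)}c_n^2\le C\|w\|_{H^s}^2 .
$$
Since $|f_n|\le c_n$, this proves (ii).

For (iii) we use the classical product argument for lacunary series [13, Chapter V]. We can write $f_n(t)=c_n\,\mathbb E\cos(\xi_nt+\vartheta_n)$, with independent random pairs $(\xi_n,\vartheta_n)$ and $\xi_n\in I_n$.

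Take finitely many indices $n\ge1$ from one residue class modulo $3$. Their frequencies are at least $2$, and consecutive ratios exceed $4$. Every nonempty signed sum of these frequencies therefore has modulus greater than $1$. Fix an integrable $\varsigma\ge0$ with $\varsigma\ge1$ on $T$ and Fourier support in $[-1,1]$. Jensen's inequality and $e^{x\cos\vartheta}\le\cosh x+\sinh x\cos\vartheta$ give, for real $x$,
$$
\int\varsigma\,e^{x\sum f_n}\le\mathbb E\int\varsigma\prod_n\big(\cosh xc_n+\sinh xc_n\cos(\xi_nt+\vartheta_n)\big)
=\Big(\int\varsigma\Big)\prod_n\cosh xc_n\le Ce^{x^2\sum c_n^2/2}.
$$
Combine the three classes by Hölder's inequality, and use $|f_0|\le c_0$. The partial sums converge in $L^2$, so Fatou's lemma yields
$$
\int_Te^{xf}\,dt\le C\exp\big(Cx^2\|w\|_{H^{d-1}}^2\big).
$$
Markov's inequality, optimized in $x$, proves (iii). ∎

**Theorem 4.4 (Sharpness).** *Let $s\ge0$. Each of the following holds for generic $(m,w)\in\mathcal C\times H^s_T$.*

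*(i) $S_mw\notin H^\rho(T)$ for every $\rho>s-d+1$.*

*(ii) If $s<d-1$, then $S_mw$ is not a locally integrable function on $T$.*

*(iii) If $s=d-1$ and $\sigma$ is a fixed normalization with $\limsup_{z\to+\infty}z^{-2}\log\sigma(z)=\infty$, then $\int_T\sigma(\mathcal G(m))\,dt=\infty$. In particular, $S_mw$ is unbounded.*

*Proof.* In each case we give a lower semicontinuous function of $(m,w)$ that is unbounded on every nonempty open set. Its strict superlevel sets are then open and dense, so it is generically infinite.

To prove unboundedness, fix $m_*\in\mathcal C$, $w_*\in C_c^\infty(T)$ and $\delta>0$, and take $\chi,J,h_0$ from Lemma 4.2. By Theorem 4.3(i), $S_mw_*$ is bounded in each Sobolev space, uniformly in $m$.

For (i), it suffices to treat each rational $\rho>s-d+1$. Let $\mathcal N(m,w)$ be the supremum of $|\langle S_mw,\phi\rangle|$ over smooth $\phi$ supported in $J_*$ with $\|\phi\|_{H^{-\rho}(\mathbb R)}\le1$. It is lower semicontinuous by Lemma 4.1, and it is finite if $S_mw\in H^\rho(T)$.

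Take $m$ and an arbitrarily large $\lambda$ from Lemma 4.2 with $N=1$. Put
$$
w=w_*+\delta'\lambda^{d-1-s}w_\lambda .
$$
For a small $\delta'>0$ independent of $\lambda$, we have $\|w-w_*\|_{H^s}\le\delta$. Let $\phi=\varsigma(t)\sin\lambda t$, where $\varsigma\ge0$ is smooth, is supported in $J$, and has integral $1$. Then $\|\phi\|_{H^{-\rho}}\le C\lambda^{-\rho}$. By (4.2), $\langle S_mw_\lambda,\phi\rangle\ge h_0/5$ for large $\lambda$. Hence
$$
\mathcal N(m,w)\ge c\lambda^{\rho+d-1-s}-C\to\infty .
$$

For (ii), normalize the test functions by $\|\phi\|_\infty\le1$ instead. The resulting supremum is finite if $S_mw$ is locally integrable. The same choices give the lower bound $c\lambda^{d-1-s}-C$.

For (iii), the function $\int_T\sigma(\mathcal G(m))$ is lower semicontinuous in $(m,w)$ by Lemma 4.1 and Fatou's lemma. Apply Lemma 4.2 with $N$ frequencies and $\lambda_1\ge8\pi/|J|$. Put
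$$
w=w_*+\delta'N^{-1/2}\sum_{n=1}^Nw_{\lambda_n}.
$$
The $w_{\lambda_n}$ are bounded in $H^{d-1}$. Integration by parts bounds their mutual inner products in that space by $C/|\lambda_n-\lambda_{n'}|$. Their sum therefore has norm at most $C\sqrt N$. We can thus fix $\delta'>0$, independent of $N$, with $\|w-w_*\|_{H^{d-1}}\le\delta$.

Let $J_N$ be the set of $t\in J$ at which $\sin\lambda_nt\ge\frac12$ for all $n\le N$. In an interval of length at least $8\pi/\lambda_n$, whole periods of $\sin\lambda_nt$ cover at least half the length. Each period contains an interval of length $2\pi/(3\lambda_n)\ge8\pi/\lambda_{n+1}$ on which the sine is at least $\frac12$. By induction, $|J_N|\ge6^{-N}|J|$.

On $J_N$, (4.2) gives $S_mw_{\lambda_n}\ge h_0/4$ for every $n$. The mean of $S_mw$ is bounded by Theorem 4.3(i). Consequently
$$
\int_T\sigma(\mathcal G(m))\,dt\ge6^{-N}|J|\,\sigma(c\sqrt N-C),
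$$
with $c,C>0$ independent of $N$. Choose $z\to\infty$ along a sequence with $z^{-2}\log\sigma(z)\to\infty$, and let $N=\lceil(z+C)^2/c^2\rceil$. The right side tends to infinity. ∎

### 4.3 Application to Bayesian Full Waveform Inversion

We first return to the estimate assumed in [4]. We set $\|\mathcal G(m)\|_\infty=\infty$ when $S_mw\notin L^\infty(T)$.

**Theorem 4.5 (The uniform bound).** *If $s>d-1$ and $w\in H^s_T$, then $\mathcal G$ is bounded on $\mathcal M$ in $L^\infty(T)$ and continuous into $L^2(T)$. If $0\le s\le d-1$, then for generic $w\in H^s_T$ and every prior with full support,*
$$
\pi_0\big(\|\mathcal G(m)\|_\infty>z\big)>0\qquad\text{for all }z>0 .
$$

*Proof.* The first statement follows from Theorem 4.3(ii) and Lemma 4.1.

For the second, let $\mathcal N(m)$ be the supremum of $\langle S_mw,\phi\rangle$ over $\phi\in C_c^\infty(T)$ with $\int\phi=0$ and $\|\phi\|_1\le1$. It is lower semicontinuous on $\mathcal M$ and at most $\|\mathcal G(m)\|_\infty$. By the Hahn–Banach theorem, it is finite only if $S_mw$ is bounded. By Theorem 4.4, for generic $w$ it is infinite at some $m$. The sets $\{\mathcal N>z\}$ are therefore open and nonempty. ∎

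**Theorem 4.6 (Existence).** *Let $y\in\mathcal Y$.*

*(i) Suppose that $s>d-1$, or that $s=d-1$ and $\log\sigma(z)=O(z^2)$ as $z\to+\infty$. Then for every $w\in H^s_T$ all four potentials are finite and measurable on $\mathcal M$. All four posteriors exist for every prior.*

*(ii) If $s=d-1$ and this growth condition fails, then $\Phi_M$ and $\Phi_{W_2}$ are undefined for generic $(m,w)\in\mathcal C\times H^s_T$.*

*(iii) If $0\le s<d-1$, then $\Phi_{L^2}$, $\Phi_M$ and $\Phi_{W_2}$ are undefined for generic $(m,w)\in\mathcal C\times H^s_T$, for every $\sigma$.*

*Proof.* By Theorem 4.4, the normalizing integral in $P_\sigma\mathcal G(m)$ diverges in case (ii), and the seismogram is not a function in case (iii).

In case (i), $\mathcal G$ is continuous into $L^2(T)$, which settles the two quadratic potentials. We claim that $\sigma(\mathcal G(m))\in L^2(T)$ for all $m$. For $s>d-1$ this follows from Theorem 4.3(ii). For $s=d-1$, split $w$ into a smooth part and a part of arbitrarily small norm. Theorem 4.3(ii) and (iii) then give $\int_Te^{x\,\mathcal G(m)^2}dt<\infty$ for every $x>0$, and the claim follows.

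The map $m\mapsto\sigma(\mathcal G(m))\in L^2(T)$ is the pointwise limit of the continuous maps $m\mapsto\min(\sigma(\mathcal G(m)),n)$, so it is measurable. Both $\Phi_M$ and $\Phi_{W_2}$ are finite continuous functions of the density $P_\sigma\mathcal G(m)\in L^2(T)$. In all four cases, $0<\int e^{-\Phi}d\pi_0\le1$. ∎

For $\rho\ge0$, define
$$
\|y\|_{-\rho}=\sup\Big\{\int_Tyf\,dt:\ \|f\|_{H^\rho(T)}\le1\Big\}.
$$
On $\mathcal Y$, the cases $\rho=0$ and $\rho=1$ are equivalent to the norms used in [4] for $\Phi_{L^2}$ and $\Phi_{\dot H^{-1}}$ respectively.

**Theorem 4.7 (Optimal well-posedness).** *Let $s\ge d-1$ and $w\in H^s_T$. Put $\rho_\Phi=s-d+1$ for $\Phi=\Phi_{L^2}$, and $\rho_\Phi=s-d+3$ for $\Phi=\Phi_{\dot H^{-1}}$. For every prior and all $y,y'\in\mathcal Y$,*
$$
d_{\rm H}(\pi^y_\Phi,\pi^{y'}_\Phi)\le C\|w\|_{H^s}\,\|y-y'\|_{-\rho_\Phi},
$$
*with $C$ independent of the prior. For generic $w$, there is a prior on two media in $\mathcal C$ for which no estimate $d_{\rm H}(\pi^y_\Phi,\pi^0_\Phi)\le C\|y\|_{-\rho}$ with $\rho>\rho_\Phi$ holds on $\{y\in\mathcal Y:\|y\|_\infty<1\}$.*

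*Proof.* Write $\Phi=\frac12\langle\mathcal G(m)-y,\mathcal B(\mathcal G(m)-y)\rangle$. Here $\mathcal B$ is either the identity or the inverse of $-\partial_t^2$ with Neumann conditions on mean-zero functions. In the second case $\mathcal B$ is a double integration, which raises Sobolev regularity by exactly two. Theorem 4.3(i) gives $\|\mathcal B\mathcal G(m)\|_{H^{\rho_\Phi}}\le C\|w\|_{H^s}$.

The upper bound is now a standard perturbation argument; compare [11]. The density $d\pi^{y'}_\Phi/d\pi^y_\Phi$ is proportional to $\exp\langle\mathcal B\mathcal G(m),y'-y\rangle$. The exponent has modulus at most $x=C\|w\|_{H^s}\|y-y'\|_{-\rho_\Phi}$. The square root of the density therefore lies between $e^{-x}$ and $e^x$, and
$$
d_{\rm H}\le\min(e^x-1,\sqrt2)\le2x .
$$

For the lower bound, consider the constant medium $m_\circ$. By the method of images, $K_{m_\circ}$ is the sum of two free Helmholtz kernels at fixed positive distances. It is bounded on $\operatorname{Im}\omega=1$, so $S_{m_\circ}w\in H^s(T)$. For generic $w$, choose $m\in\mathcal C$ as in Theorem 4.4(i). Since $s>s-d+1$, the function
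$$
g=\mathcal B\big(\mathcal G(m)-\mathcal G(m_\circ)\big)
$$
lies in no $H^\rho(T)$ with $\rho>\rho_\Phi$.

Give $m$ and $m_\circ$ equal prior weight. Replacing the data $0$ by $\varepsilon y$ changes their posterior log-odds by $\varepsilon\langle g,y\rangle$. Hence
$$
\varepsilon^{-1}d_{\rm H}(\pi^{\varepsilon y}_\Phi,\pi^0_\Phi)\to c\,|\langle g,y\rangle|\qquad(\varepsilon\downarrow0),
$$
with $c>0$ independent of $y$. A Lipschitz estimate would give $|\langle g,y\rangle|\le C\|y\|_{-\rho}$ on $\mathcal Y$. By the Hahn–Banach theorem and reflexivity, $g$ would differ by a constant from an element of $H^\rho(T)$. This is a contradiction. ∎

**Remark 4.8.** The failure of boundedness also covers observation by restriction to an open set of receivers containing $x_1$. For $\phi\in C_c^\infty(T)$, the function $x\mapsto\langle v(x,\cdot),\phi\rangle$ is continuous near $x_1$, because (4.1) is locally uniform in the receiver position. An essential bound in space and time would therefore bound the seismogram at $x_1$. Receivers that average over a fixed volume, which [4] also permits, are not covered by the counterexamples.

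## 5 Conclusion

For a point source and a point receiver in two or three dimensions, pointwise bounds on the wave speed control the seismograms of all $H^s$ wavelets exactly when $s>d-1$. This justifies the boundedness hypothesis of [4] for smooth wavelets and disproves it for the class $H^1$. In two dimensions, the Wasserstein posterior for $H^1_T$ wavelets still exists under the exponential and softplus normalizations, and Gaussian growth of $\sigma$ is the exact limit. In three dimensions, $H^1$ wavelets do not suffice to define that loss on all continuous media.

The bad media are generic in the sense of Baire. We do not claim that a typical Matérn sample has an unbounded seismogram, only that no constant bounds the seismograms almost surely. The thresholds for Hölder media and for typical samples are left open.
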